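# Iterated-Logarithm Growth of Communities in Wealth-Mediated Rock-Paper-Scissors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Olson, Belmonte and Griffin, in which players bank their rock-paper-scissors payoffs and simultaneously redraw their strategies from a Boltzmann distribution of neighborhood wealth. Simulations suggest that communities settle at a characteristic size. We show that for the standard payoff matrix on the infinite one-dimensional lattice, with empty initial banks and independent uniform initial strategies, no such size exists at any fixed positive temperature. The mean community size after $t$ rounds is asymptotic to a constant times $\sqrt{\log^* t}$, where $\log^*$ is the iterated logarithm. Every player changes strategy infinitely often, and we find the limiting distribution of the number of changes.

## I. Introduction

When players can store their winnings, a spatial game remembers its whole history. Olson, Belmonte and Griffin [1] introduced a lattice model of this kind and found that single-strategy communities form in it. For the standard rock-paper-scissors matrix they observed that a boundary between communities has an essentially constant chance of moving in each round, and that this chance can shrink when it moves. They concluded that the boundaries become effectively fixed. Their simulations showed a mean community size independent of the length of the lattice, and they asked why such a size emerges. We ask whether the size ever stops growing and, if not, how fast it grows.

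Without wealth, cyclic competition in one dimension coarsens as a power of time [2–5]. In the three-color cyclic cellular automaton, boundaries move at unit speed and annihilate, and Fisch [3] proved that their density is asymptotic to $\sqrt{2/(3\pi t)}$. Lyu and Sivakoff [6] extended such estimates to correlated increments. Logarithmic coarsening occurs in several driven and constrained systems [7, 8], and doubly logarithmic growth has been reported in a disordered one [9]. Lee, Jeong and Lee [10] studied how accumulated wealth stalls a single boundary in a cooperation game. We know of no earlier rigorous long-time result for the model of [1], and of no lattice model shown to coarsen at the rate found here.

In this paper we prove that, for the standard matrix on the infinite line, the mean community size grows like $\sqrt{\log^*t}$. The mechanism is as follows. Suppose a boundary advances at time $t$ after a long wait. The newly converted player was losing throughout that wait and holds about $t$, while the next two players hold about $2t$ each. The next advance must overcome a deficit of $3t$, which takes about $e^{3\beta t}$ rounds at inverse temperature $\beta$. Successive moves therefore occur along a tower of exponentials, and on the clock $\log^*t$ the boundaries move at unit speed and annihilate.

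Most of the work lies in showing that the random start leads to this regime, since isolated rich players and blinking checkerboards can last as long as boundaries do. We borrow the period-two argument for threshold dynamics from [11, 12], and the height function and record counting from [3, 4, 6].

Section II defines the model and states the theorem. Section III analyzes the local dynamics, Section IV derives the asymptotics, and Section V concludes.

## II. Model

Players occupy the sites of $\mathbb Z$. Strategies lie in $\mathbb Z_3$, and $j+1$ beats $j$. In [1], a loss, a tie and a win pay $0$, $1+\delta$ and $2+\epsilon$. We treat the case $\epsilon=2\delta$, which gives multiples of the standard matrix. Absorbing the factor $1+\delta$ into $\beta$, we take the payoffs to be $0,1,2$.

In round $t=1,2,\dots$, site $x$ plays strategy $\sigma_x(t)$ against both neighbors. Its bank $B_x(t)$ is its total payoff from rounds $1,\dots,t$. All sites then update independently according to

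$$\Pr[\sigma_x(t+1)=j]\propto e^{\beta N_j(x,t)},\qquad N_j(x,t)=\sum_{|y-x|\le1}B_y(t)\,\mathbf 1\{\sigma_y(t)=j\}. \tag{1}$$

We call $N_j$ the *weight* of $j$. The initial strategies are independent and uniform.

Let $\rho(t)=\Pr[\sigma_0(t)\ne\sigma_1(t)]$, so that $1/\rho(t)$ is the mean length of a run of equal strategies. Let $S(t)$ count the changes of strategy at site $0$ up to time $t$. Put $T_0=1$, $T_{k+1}=2^{T_k}$ and $\log^*t=\min\{k:T_k\ge t\}$.

**Theorem.** *For every $\beta\in(0,\infty)$ there is $\kappa\in(0,\infty)$ such that the following hold as $t\to\infty$.*

*(a) $\rho(t)\sim\kappa/\sqrt{\pi\log^*t}$.*

*(b) $S(t)/\sqrt{\log^*t}$ converges in distribution to $\kappa\max(|Z_1|,|Z_2|)$, where $Z_1,Z_2$ are independent standard normal variables.*

*(c) Almost surely every site changes strategy infinitely often, and all but finitely many of its changes are from some $j$ to $j+1$.*

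## III. Theoretical Analysis

### A. Walls and margins

Constants $c,C>0$ depend only on $\beta$. A prime denotes the value in the next round. Every statement has a mirror image, which we use without comment.

Edge $x$ joins sites $x$ and $x+1$. Define $\eta_x\in\{-1,0,1\}$ by $\eta_x\equiv\sigma_x-\sigma_{x+1}\pmod 3$, and put $J_x(t)=\sum_{u\le t}\eta_x(u)$. Then

$$B_x=2t+J_x-J_{x-1}. \tag{2}$$

In particular, any $j$ consecutive banks sum to between $2(j-1)t$ and $2(j+1)t$.

An edge is a *tie* if $\eta_x=0$, and its two sites then form a *pair*. Otherwise it is a *wall*, with sign $+$ or $-$. A *stretch* is a maximal run of walls. A site between two walls is a *singleton*. It is a *peak* if their signs are $-+$, a *valley* if they are $+-$, and a *slope* otherwise.

The *margins* of edge $x$ are

$$R_x=B_{x+1}+B_{x+2}-B_x,\qquad L_x=B_x+B_{x-1}-B_{x+1}.$$

Write $r_x$ for the increment of $R_x$ in the current round. Then

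$$r_x=2+\eta_{x-1}-2\eta_x+\eta_{x+2},\qquad R_x+L_{x+1}=2B_{x+1}. \tag{3}$$

Suppose edge $x$ is a wall and edge $x+1$ is a tie. A *break* at edge $x$ occurs when site $x+1$ copies site $x$, which we call the attacker. Its odds against staying are $e^{-\beta R_x}$. The break is *forward* if $\eta_x=1$ and *backward* otherwise. Accordingly $R_x$ is the forward margin of a $+$ wall and the backward margin of a $-$ wall. By (3), backward margins increase by at least $2$ per round.

Put $\lambda=\log^2t$. An update is a *fault* if the chosen weight is more than $\lambda$ below the largest weight. A fault has probability at most $2e^{-\beta\lambda}$. Adopting a strategy absent from the neighborhood is always a fault.

Finally, if $u_0$ is large and $e^{u_j^{1/3}}\le u_{j+1}\le e^{u_j^3}$, then

$$\log^*u_j=\log^*u_0+j+O(1). \tag{4}$$

To see this, compare $\frac16\log u_j$ and $6\log u_j$ with iterates of $u\mapsto2^u$. Each one-sided hypothesis gives the corresponding one-sided conclusion.

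### B. Communities as barriers

We generate each update from two independent uniform variables. The first decides whether an absent strategy is adopted, which has probability at most $\mu_t=2/(2+e^{2\beta t})$. The second chooses within the selected class. The *noise* at a site consists of these variables and its initial strategy.

A *seed* of radius $\ell$ is an interval of $2\ell+1$ sites that start with a common strategy and whose first variables always exceed $\mu_t$. Its sites never adopt an absent strategy. Since $\sum\mu_t<\infty$, a given interval is a seed of a given strategy with probability at least $e^{-C\ell}$. The seed *holds* while its nine central sites have not changed. While it holds, the two sides evolve independently.

**Lemma 1.** *(a) If $\ell\ge Ck$, a seed of radius $\ell$ fails to hold until $T_k$ with probability at most $e^{-c\ell}$, whatever the noise outside it.*

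*(b) Let two copies of the process share their noise on an interval of length $r$. Except with probability $C\exp(-re^{-Ck})$, the interval contains a seed that holds until $T_k$ in both copies.*

*Proof.* Let the seed have strategy $0$, and freeze its center and all sites to the right. This half-line process agrees with the true one while the seed holds. Its seed sites first change in order from left to right. Let $\tau_x$ be the round after which $x$ first changes. Label by $0$ a seed site deeper than a large constant, so that $\tau_0$ is large. We claim that, given the history through that change,

$$\Pr[\tau_2\ge e^{\beta\tau_0/2}]\ge c. \tag{5}$$

Run the process with site $1$ frozen too. Given this run, site $1$ would change after round $t$ with probability $\mathbf 1\{\sigma_0\neq0\}/(1+e^{\beta R_0})$. Call a round *good* if $\sigma_0=\sigma_0'=1$.

Here $r_0=2+\eta_{-1}-2\eta_0$. This is at least $-1$ when $\sigma_0=1$ and at least $1$ otherwise. It equals $3$ when $\sigma_0\ne1=\sigma_0'$, because site $0$ then copies site $-1$. Hence $R_0(t)\ge t$ before the first good round. Also $R_0(t)\ge R_0(g)+t-g-2$ if $g$ is the last good round before $t$.

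The chance that site $1$ first changes between $g$ and the next good round is thus at most $C$ times the chance that it first changes at $g$. The chance that it changes before any good round is small. So with probability at least $c$, it either never changes or first changes in a good round $t$. We may require $R_0(t)\le t/10$, at a cost of $\sum_{t>\tau_0}e^{-\beta t/10}$. In that round,

$$R_{-1}+2R_0=6t+J_{-2}-4J_0\ge t,\qquad L_1=2B_1-R_0,\qquad R_1=2t+J_0 .$$

Thus $R_{-1}$, $L_1$ and $R_1$ are at least $4t/5$. None decreases while sites $0,1,2$ keep their new strategies, and (5) follows.

By (4), $k+C$ successes in (5) carry $\tau$ beyond $T_k$. A binomial estimate and the mirror argument give (a).

For (b), cut the interval into blocks of radius $\ell=Ck$. With the required probability, $M\ge re^{-Ck}$ of them are seeds. Failure in the left half-line process depends only on noise to the left of the center. Exposing the seeds from left to right, the left failures in one copy are dominated by independent events of probability $e^{-c\ell}$. The same holds on the right. If all $M$ seeds fail, a quarter fail on the same side in the same copy. This has probability at most $4\cdot2^Me^{-c\ell M/4}$. ∎

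### C. Wealth inequalities

Let $k$ be large, and put $m=T_{k-H}$ and $t_0=T_{k-4}$. We write $C_m$ for any quantity bounded by a fixed number of iterated exponentials of $m$. Only finitely many such bounds are used, so we can fix the constant $H$ to ensure $C_m\le\log t_0$.

A *window* is an interval of at most $m$ sites. We run the process in a window, with the outside sites frozen at the initial strategy of the nearest endpoint. We *halt* it at the first fault after $t_0$, or when one of the three sites at either end differs from the frozen sites beside it. Statements about windows are made up to halting.

We will use the following observation.

**(W)** After $t_0$, no site $x$ can have $\eta_{x-1}=1$ and copy $x-1$ in $m$ consecutive rounds.

Indeed, if $x$ does this for $j$ rounds, then $x-1$ increases its strategy in the first $j-1$ of them. It can do so only by copying $x-2$. Iterating reaches the end of the window.

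**Lemma 2.** *For $t\ge t_0^3$:*

*(i) $B_x\ge t/(2m)$;*

*(ii) $R_x\ge-C(t_0^2+\lambda)$;*

*(iii) $\max(R_x,R_{x+1})\ge ct/m^2$.*

*Proof.* (i) A valley with $B_x<t$ has neighbors holding more than $3t$, so it copies them. By (W), any $m$ consecutive rounds with $B_x<t$ include one in which $x$ is not a valley and earns at least $1$. Counting from the last time that $B_x\ge t$ gives $B_x\ge(t-t_0)/m-1$. This proves (i), already for $t\ge t_0^2$.

(ii) Let $d_0\in\{-1,0,1\}$ be the change in $\sigma_0$. When $R_0<0$, part (i) gives $B_0>B_1+\lambda$. Site $0$ then stays or copies site $-1$, so $d_0\in\{0,\eta_{-1}\}$. When $R_0<-\lambda$, site $1$ takes the strategy of site $0$, so $\eta_0'=d_0$. Over any interval of rounds, (3) gives

$$\sum r_0\ge\sum(1+\eta_{-1}-2\eta_0')-C. \tag{6}$$

Each summand is nonnegative while $R_0<-\lambda$, which proves (ii).

(iii) Consider a period in which $R_0,R_1\le\varepsilon t$, where $\varepsilon=1/(10m)$. By (i), $B_j$ exceeds both $B_{j+1}$ and $B_{j+2}$ by more than $\lambda$ for $j=0,1$. So each of the sites $0,1,2$ stays or copies its left neighbor. Sites $1$ and $2$ must copy unless they are tied to the right. Moreover,

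$$R_{-1}\ge3B_2+2B_3-3\varepsilon t-4t\ge B_2-3\varepsilon t>\lambda .$$

A tie at edge $0$ therefore persists, and the period has at most two phases.

*First phase: $\eta_0\ne0$.* Put $\psi=\eta_0+2\cdot\mathbf 1\{\eta_1=1\}$ and $\Delta=r_0+2r_1-(\psi'-\psi)$. By (3), $r_0+2r_1\ge3+\eta_{-1}-4\eta_1$. If site $1$ copies site $0$, then $\eta_0'=\eta_{-1}$, and there are three possibilities:

- If $\eta_1=1$, then $\eta_1'=1$ requires $\eta_0=1$, so $\Delta\ge0$.
- If $\eta_1=0$, then $\eta_1'=\eta_0$, so $\Delta\ge2$.
- If $\eta_1=-1$, then $\Delta\ge4$.

If site $1$ stays, then $\eta_1=\eta_1'=0$ and $\Delta\ge2-(\eta_0'-\eta_0)$. Thus $\Delta\ge0$ always. Also $\Delta\ge2$ when $\eta_1\ne1$, except in the transition of $(\eta_0,\eta_1)$ from $(-1,0)$ to $(1,0)$, which cannot occur twice running. By (W), $\eta_1=1$ cannot last $m+1$ rounds. So $R_0+2R_1$ gains at least $u/m-C$ in $u$ rounds.

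*Second phase: $\eta_0=0$.* In all rounds but one, $\eta_1=0$ or $\eta_2=0$. Then $2r_0+r_1\ge3+2\eta_2-2\eta_1\ge1$.

Now suppose $R_0,R_1\le\gamma t$ at time $t$, with $\gamma\le\varepsilon/2$. Increments are bounded by $6$, so the preceding $\varepsilon t/20$ rounds form such a period. Put $K=\gamma t+t_0^2+\lambda$. By (ii), the second phase lasts $O(K)$ rounds, so both margins are $O(K)$ when it starts. By (ii) again, the first phase lasts $O(mK)$ rounds. Hence $\gamma\ge c/m^2$. ∎

A break at edge $x$ requires $R_x\le\lambda$. At such a break, Lemma 2 and (3) give

$$R_{x-1},\ R_{x+1},\ L_{x+1}\ \ge\ ct/m^2. \tag{7}$$

**Lemma 3.** *Given any history up to time $t\ge t_0^3$, with probability at least $1/2$ the process halts by time $2t$ or every wall then has both margins at least $-2m$.*

*Proof.* Say that site $1$ *lapses* if $R_0<-m$ and it fails to take the strategy of site $0$. In each round this has conditional probability at most $2e^{-\beta m}$.

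Suppose edge $0$ is a wall with $R_0<-2m$ at time $2t$. Let $u$ be the last time in $[t,2t]$ with $R_0\ge-m$, or $u=t$ if there is none. By Lemma 2 and (3), a tie at edge $0$ cannot be broken while $R_0<0$. So this edge is a wall throughout $(u,2t]$.

In (6), a lapse contributes at least $-2$, and other rounds have $\eta_0'=d_0=\pm1$. By (W), any $m$ consecutive rounds contain a lapse or a round with $d_0=-1$, which contributes $2$. With $n=2t-u$ rounds and $j$ lapses, $R_0$ thus gains at least $2n/m-4j-C$. Its actual gain is less than $-m$ or, when $u=t$, at most $C(t_0^2+\lambda)$. Either way $j\ge n/(4m)$.

By the maximal inequality for averages of independent variables, the probability that this holds for some $n\geq1$ is at most $8me^{-\beta m}$. Summing over the margins proves the lemma. ∎

### D. Periodic phases

A *pattern* is a pair of configurations, played alternately, of the following kind. Each site either *rests*, having the same strategy in both, or *blinks*. Blinking sites are singletons in both configurations. They are partitioned into *boards*, which are maximal intervals whose neighboring sites exchange strategies in every round. Each board has at least three sites.

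A bar denotes an average over the two rounds. We have $\bar\eta_x=0$ on ties, inside boards, and between a board and a resting site, which must hold the third strategy. Every other edge has constant $\eta_x\ne0$ and is called a *front*. A front separates two resting sites or two boards. An end site of a board is a slope in at least one configuration.

A *deviation* is the choice of an unprescribed strategy by one site in one configuration. Its *deficit* is the prescribed weight minus the chosen weight. Along the pattern, a deficit changes by a fixed integer every two rounds. The pattern is *$A$-valid* if, with the current banks, all deficits and all margins of walls are at least $-A$.

**Lemma 4.** *Condition on any history up to a time $u\ge t_0$. Except with probability $e^{-3m}$, before time $u^{C_m}$ the process halts or follows one pattern throughout an interval $[s,s^{100}]$ with $s\ge u^3$.*

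*Proof.* We describe an attempt that succeeds with probability at least $1/C_m$, counting a halt as success. "At bounded cost" means with conditional probability at least $1/C_m$. Any $C_m$ prescribed updates whose weights are within $C_m$ of the maximum have bounded cost. Throughout, "valid" means $A$-valid with $A\le C_m$. By Lemma 3 we may start with all wall margins at least $-2m$.

*Step 1: reaching a pattern.* Perturb the current banks slightly to numbers $W_x$ with distinct subset sums. Consider the map under which sites in pairs stay and singletons play their best response for $W$. Ties persist under this map. We follow it at bounded cost until it enters a cycle, which takes at most $3^m$ steps.

On the cycle the ties are fixed. As in [11, 12], the quantity $\sum_{|x-y|\le1}W_xW_y\mathbf 1\{\sigma_x'=\sigma_y\}$ is nondecreasing, and it increases unless the next configuration equals the one two rounds earlier. So the period is at most two.

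A singleton that changes takes the strategy of its richer neighbor. Hence each blinking site exchanges strategies with that neighbor. An end of a board is a slope in one configuration, so it is poorer than its inner neighbor. Boards therefore have at least three sites, and we have reached a valid pattern.

*Step 2: leaving a pattern.* Call a deviation *allowed* if its deficit is constant, or is decreasing and currently nonpositive. Let $t_*\le\infty$ be the first time an allowed deviation has nonpositive deficit. Until $t_*$ the pattern is $(A+C)$-valid. For the margins, this holds because they do not decrease on average inside a board, while at any other wall each margin is at least some deficit.

Until $t_*$, the odds of the disallowed deviations form geometric series with total at most $C_m$. Let $g_t\le C_m$ be the total odds of allowed deviations in round $t$, and let $G_t$ be its running sum. The probability of leaving by time $t_*$ through a single allowed deviation is at least

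$$e^{-C_m}\sum_{t\le t_*}g_te^{-G_t}\ge\frac{1-e^{-G_{t_*}}}{C_m}.$$

If $t_*<\infty$, then $G_{t_*}\ge1$. If $t_*=\infty$, the probability of never leaving is at least $e^{-C_m-G_\infty}$. So at bounded cost we either never leave, or leave a valid pattern through one allowed deviation.

*Step 3: the effect of a deviation.* Whenever a new tie appears, we return to Step 1. Two adjacent resting singletons in a valid pattern have banks within $A$ of each other. One may then copy the other at bounded cost, creating a tie, and we always do this when possible. Four cases remain.

*Case 1: A blinking site keeps its strategy.* It ties with a neighbor in its board.

*Case 2: A blinking site $x$ takes the third strategy.* It is an end of its board, say the left end. If $x-1$ rests, a tie forms. Otherwise $x$ joins the board of $x-1$, and the front between the boards moves right, keeping its sign.

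The deficit $B_{x+1}-B_{x-1}$ has average increment $-\bar\eta_{x-1}\ne0$. Since the deviation was allowed, $\bar\eta_{x-1}=1$ and $B_{x-1}\ge B_{x+1}$. Validity gives $B_{x+1}\ge B_x-A$. If also $B_{x+1}\ge B_{x+2}-A$, which holds when the old board had three sites, then $x+1$ stays at bounded cost in the next round and a tie forms. Otherwise the new pattern is valid.

*Case 3: A resting singleton $x$ copies $x+1$.* Unless a tie forms, $x+1$ blinks and both neighbors of $x$ now hold the third strategy. If $x-1$ rests, it belongs to a pair and $x$ was a slope, so $B_x\le B_{x+1}+\lambda$. By Lemma 2(i), the best response of $x$ is now to tie with $x-1$.

If $x-1$ blinks, then $x$ unites the two boards. Either the new pattern is valid, or the best response of $x$ is to stay, which creates a tie.

*Case 4: A break occurs at edge $0$.* It is allowed only if $\bar r_0\le0$. We have $\bar r_0\ge1$ if site $0$ blinks, and $\bar r_0\ge2$ if it rests with $\eta_0=-1$. So site $0$ rests and a $+$ front moves right. By (7), the new pattern is valid except possibly at site $2$, if that site is now a singleton. If it is invalid there, we let site $2$ play a best response within two rounds, which leads to Case 3.

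Each transition increases, lexicographically, the triple consisting of the number of ties, the number of blinking sites and $\sum_xx\bar\eta_x$. There are thus $O(m^4)$ transitions, each raising $A$ by $O(3^m)$. We stop when a pattern entered at time $s$ lasts until $s^{100}$, and abandon the attempt if the process departs from this description. An attempt begun at time $t$ ends by $t^{C_m}$. Making $C_m$ attempts, starting at $u^3$, proves the lemma. ∎

**Lemma 5.** *In a pattern followed on $[s,s^{100}]$, with $s\ge t_0^3$, every stretch containing a singleton is of one of two types:*

- *a **chain**, which contains a board and no front;*
- *a **crown**, which is a single resting peak $x$ with $(\eta_{x-3},\dots,\eta_{x+2})=(-,0,-,+,0,+)$ throughout.*

*Proof.* No deficit decreases, since it is $O(s)$ at time $s$ and a fault would follow. By Case 2, there is no front between boards.

Let a resting singleton $x$ have a board on its right. The differences $B_x-B_{x+1}$ and $B_{x+2}-B_x$ must not decrease. Their average increments are $-\bar\eta_{x-1}$ and $\bar\eta_{x-1}$, so $x-1$ blinks. A stretch containing a board is therefore a chain.

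In any other stretch all sites rest, and no singleton may earn less than a neighbor. This excludes valleys. A slope earns $2$, so the neighbor that beats it must also be a slope. Repeating this reaches the end of the stretch, a contradiction. Thus the stretch is a single peak $x$. Finally, $\bar r_x=-1+\bar\eta_{x+2}\ge0$ forces $\bar\eta_{x+2}=1$, and similarly on the left. ∎

### E. Elimination of chains and crowns

**Lemma 6.** *Except with probability $e^{-m}$, before time $T_k$ the window halts or is constant and free of singletons throughout some interval $[s,s^{100}]$ with $s\ge t_0$.*

*Proof.* Apply Lemma 4 with $u=t_0$, and let $t_1=s^{100}$ be the first time of success. We follow the process until $e^{s^3}<T_k$, so that $\lambda\le s^6$. We show that the chains and crowns disappear by time $e^{s^2}$ and are not replaced. The exceptional events discarded below have total probability at most $e^{-2m}$.

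A margin is *large* if it is at least $s^{20}$. A wall is *renewed* when one of its two sites has just changed. The left side of a stretch with first edge $y+2$ is *closed* if edge $y$ is a tie or $R_y$ is large. The pair bordering that side then cannot be broken from outside.

The two sides of a chain are *original* as long as they are bordered by the same ties as at $t_1$. The chains are called *flat*, as are all stretches with singletons that descend from flat ones. There is one exception: a lone slope ceases to be flat if the side on which it loses is not original.

We prove the following by induction on time.

**(P1)** Renewed walls and walls of flat stretches have both margins large. Sides of flat stretches are original or closed.

**(P2)** Every other stretch is a crown's peak present since $t_1$ or, up to reflection, has one of the forms

$$+\qquad\quad |\,{+}{-}\qquad\quad |\,{+}{+}\qquad\quad |\,{+}{+}{-}\,|$$

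where a bar marks a closed side.

**(P3)** In the last two forms, the second wall has a large forward margin, with one temporary exception treated below.

Each bound below starts at $s^{29}$ or more and may be passed to another margin with a loss of $O(s^6)$. Between successive passages through (P3) a new tie forms, and the number of ties never falls. The total loss is therefore $O(ms^6)$, and the bounds stay large.

*Flat stretches.* Suppose a flat stretch is born with $J_x=O(E)$ on its walls and bordering ties, where $E\geq s$. We exempt a tie made by a break on an original side. Initially this holds with $E=s$. By (2), its singletons have banks $2t+O(E)$. So do its two neighboring sites, apart from a site converted by such a break. No singleton has two converted neighbors, so by Lemma 2(i) a flat peak or valley changes at once.

Until the stretch gains a tie or suffers a break, it evolves as if its neighbors were frozen. Apply Steps 1–3 to this isolated stretch, where Case 4 does not occur. In the resulting patterns, a resting singleton is a slope in both configurations, so it lies between two boards or is alone. There are two possibilities.

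- The pattern has a front. This lies between boards, or belongs to a lone slope that loses to an unconverted neighbor. Some deficit is then $O(E)$ and decreasing, so the pattern is left within $O(E)$ rounds.
- The pattern has no front. Then each $J_x$ changes by at most $1$ while it lasts. An end of a board has a constant deficit $O(E)$ for staying, so the pattern is left within $e^{O(E)}$ rounds, apart from a negligible probability.

An attempt thus multiplies $E$ by at most $C_m$ and creates a tie with probability at least $1/C_m$. Only $O(m)$ flat stretches ever occur, and we allow $C_m$ attempts for each. Hence $E\le C_ms$ throughout, and all flat stretches are gone by $e^{s^2}$.

A wall has large margins when it joins a flat stretch, by Lemma 2(i) at $t_1$ or by (7) later. They remain large because $r_x\ge-2\eta_x$. A new side is closed when created. This follows from (7) if a break created it. Otherwise its outer edge is a tie, a renewed wall or a former flat wall.

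*Closed sides stay closed.* A wall at the outer edge $y$ has large margins whenever it is renewed. Between renewals site $y$ is not a peak, because flat peaks change at once and the forward margins of a crown's peak are $O(s)$. Hence $r_y\ge\eta_{y+2}$. The latter equals $1$ on the closed sides in (P2), and sums to $O(E)$ on a flat stretch.

*Breaks.* Backward margins are large at $t_1$ and at renewal, and increase in between. So every break is forward. By (P1) and (P3), the attacker belongs to a pair, is a crown's peak, or is the exceptional slope. An attacker in a pair could change only by a backward break, and we show below that the other two kinds do not change.

A break therefore moves a wall into the next stretch through a side that was not closed. By (7), it closes that side and renews the wall with large margins. This preserves the list in (P2).

*Moves of singletons.* A valley can only copy its neighbors. The form $|{+}{+}$ can become $0{-}$ or ${-}0$. The form $|{+}{+}{-}|$ can become

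$$+00,\qquad 0{+}0,\qquad {-}0{-},\qquad 0{-}{-}|,\qquad {-}{-}0 .$$

In the last outcome two ties follow the stretch, so its right side is closed. A move simultaneous with a break is covered by performing the break first. This preserves (P2).

Every wall renewed by these moves is adjacent to the slope. Place the slope at site $1$, with $\eta_0=\eta_1=1$. The backward margins $L_0,L_1$ are large, and $R_1$ is large by (P3). Edge $0$ is renewed only if the slope copies site $2$. In that case $B_2\ge B_0-\lambda$, so $R_0\ge B_1-\lambda$ is large. This preserves (P1).

*Crowns.* Place the peak at $0$. Its bank is $4t+O(s)$ and its neighbors hold $t+O(s)$, so it does not change while it is a peak. The margin $R_0=O(s)$ does not increase. The peak therefore attacks by time $e^{s^2}$, apart from a negligible probability.

We check that the pair $\{1,2\}$ is not broken from the right first. Site $3$ first changes either under attack from site $2$ or as a valley, so it then ties with site $2$. It can leave this tie only by a forward break. By (7), such a break would leave sites $2$ and $3$ unchanged for $s^{19}$ rounds. Meanwhile $\eta_2\le0$ and $r_0\le-1$, which forces the peak to attack within $O(s^6)$ rounds. In particular, $\eta_2$ cannot return to $1$ while site $0$ is a peak.

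*Verification of (P3).* The forward margin in question does not decrease while the slope exists. If the slope comes from a flat stretch or from a move of singletons, (P1) applies. Otherwise it is born by a break that turns $+0+$ on edges $0,1,2$ into $0{+}{+}$.

Suppose one of the sites $0,\dots,3$ has changed since time $s$. At the last such change, edge $0$ or $2$ was renewed, so $R_0+R_2$ was large by Lemma 2(ii). Since then site $0$ has not been a peak, and $r_0+r_2=1+\eta_{-1}+\eta_4\ge0$. As $R_0\le\lambda$ at the break, $R_2$ is large.

If none of these sites has changed, then $R_0\ge t-O(s)$ unless site $0$ was the peak of a crown. This is the exception.

*The exceptional slope.* Let the break occur after round $u$. Up to $O(s)$, sites $1,2,3$ then hold $u$, $3u$ and at most $2u$. So the slope at site $2$ cannot change during the next $s^{30}$ rounds. We show that (P3) holds afterwards.

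The margin $R_0$ was constant on $[s,t_1]$. We may assume $e^{-\beta R_0}\le s^{-50}$, since otherwise site $1$ would have lasted with probability at most $\exp(-cs^{50})$, which is summable over $s$. This margin does not decrease before $u$.

Run an auxiliary process with site $1$ frozen from $t_1$ onward, discarding the event that it has a fault. Let $v$ be the first round after which site $3$ or $4$ changes in it. Since $v$ is independent of the later noise at site $1$,

$$\Pr[v-s^{30}\le u\le v]\le2s^{-20}.$$

If $v<u$, site $3$ became a valley and changed at once, so no slope is born. We may thus assume $v>u+s^{30}$. The auxiliary value of $R_2$ at time $u+s^{30}$ is then at least $-\lambda$. In the true process, site $2$ has earned one unit less in each round since $u$. So either it has converted site $3$, or $R_2\ge s^{30}-\lambda$.

This completes the induction. After time $e^{s^2}$ there are no peaks, and no stretch has more than two singletons. Apply Lemma 4 again with $u=\lceil e^{s^2}\rceil$. It succeeds before $e^{s^3}$, and by Lemma 5 the resulting pattern has no singletons. ∎

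### F. Orderly motion

Call the motion *orderly* if there are no faults and the following hold.

**(O1)** Every singleton is a valley. Every change of strategy is a forward break or a valley copying its neighbors.

**(O2)** A wall that arrives at an edge at time $t$ has both margins at least $ct$.

**Lemma 7.** *After the interval given by Lemma 6, the motion is orderly until halting.*

*Proof.* We argue by induction, with the additional hypothesis that backward margins, and the forward margin of the first wall in $+0+$, are at least $ct$. These bounds hold initially. The margins concerned grow at rate at least $1$, and the situations concerned begin only when that wall arrives, so (O2) maintains them. They exclude backward breaks and the creation of slopes. Forward moves cannot create a peak, so (O1) persists.

A valley with $B_x<t$ disappears at once. As in Lemma 2(i), this gives $B_x\ge t/3$. Each site has therefore been a non-valley in at least $t/12$ rounds. Under (O1), a $-$ is followed by a tie and a $+$ is preceded by one. Consider

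$$4r_0+3r_1=14+4\eta_{-1}-5\eta_0-6\eta_1+4\eta_2+3\eta_3 .$$

If $\eta_1\ne1$, this is at least $5$. If $\eta_1=1$, it is at least $1$ unless site $2$ is a valley, in which case it is nonnegative. Hence $4R_0+3R_1\ge t/12-O(s)$. At a break $R_0\le\lambda$, so this inequality and (3) give (O2). ∎

Put $\varepsilon_k=\exp(-\sqrt{T_{k-H}})$.

**Proposition 8.** *On $\mathbb Z$, for $n\ge k$ and $k$ large, the motion at a given site is orderly throughout $[T_k,T_n]$ except with probability $e^{Cn}\varepsilon_k$.*

*Proof.* By Lemma 1, we can enclose the site between two seeds that hold until $T_n$ and lie within distance $e^{Cn}m$. We can also divide the enclosed interval into windows at the centers of seeds that hold until $T_k$. Until then, the process in each window equals its version with frozen exterior.

Take a union bound in Lemma 6 over all possible windows, and exclude faults after $t_0$. Every window is then orderly at time $T_k$. The induction in Lemma 7 uses only the history within a bounded distance of each site. It therefore continues on the whole enclosed interval until $T_n$. All the excluded events fit within the stated bound. ∎

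In orderly motion, $+$ walls move right, $-$ walls move left, and opposite walls annihilate when they meet. We need two estimates of their speed.

*Upper estimate.* The forward margin of a wall does not decrease unless an opposite wall lies within two edges ahead. Apart from its last two moves, a wall arriving at time $t$ must therefore wait until $\lambda\ge ct$, hence beyond time $e^{t^{1/3}}$. By (4), it moves at most $n-k+C$ steps during $[T_k,T_n]$.

*Lower estimate.* Call a $+$ wall at edge $x$ *unobstructed* if $\eta_{x+1}=-1$, or if $\eta_{x+1}=0$ and $\eta_{x+2}\le0$. It remains so until site $x+1$ changes. Meanwhile the deficit for that change does not increase. If the wall is unobstructed at time $t$, the change thus has probability at least $ce^{-6\beta t}$ in every round. It occurs by time $e^{t^2}$ except with probability $e^{-t}$.

## IV. Asymptotic Behavior

### A. Height fluctuations

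Define heights, up to a constant, by $h_x-h_{x+1}=\eta_x$. In orderly motion, each change at site $x$ raises $h_x$ by one.

We use the following standard result [13–15]. Let $f$ be a centered function of the independent site noises, and let $\mathcal F_r$ be generated by the noise in $[-r,r]$. Suppose that

$$\|f\|_*:=\|f\|_2+\sum_{r\ge0}\|f-\mathbb E[f\mid\mathcal F_r]\|_2<\infty ,$$

which implies Hannan's condition. Then the partial sums $\Sigma_y$ of the translates of $f$ satisfy the invariance principle with variance $\kappa(f)^2=\lim\operatorname{Var}(\Sigma_N)/N\ge0$. Moreover, $\|\max_{y\le N}|\Sigma_y|\|_2\le C\sqrt N\|f\|_*$.

**Lemma 9.** *There is $\kappa>0$ with the following property. If $k,N\to\infty$ with $k=o(\sqrt N)$, then at time $T_k$ the process $u\mapsto(h_{\lfloor uN\rfloor}-h_0)/\sqrt N$ converges to $\kappa$ times a two-sided Brownian motion. Also, for all $N$ and all large $k$,*

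$$\Big\|\max_{|y|\le N}|h_y-h_0|\Big\|_2\le C(\sqrt N+k). \tag{8}$$

*Proof.* Let $g_x^j$ count the changes at $x$ between times $T_j$ and $T_{j+1}$. Truncate it at a constant which, by the upper speed estimate, is not reached in orderly motion. Put

$$\xi^j=\eta_0(T_{j+1})-\eta_0(T_j)-g_0^j+g_1^j .$$

This variable is bounded, and it is centered by reflection symmetry. By Proposition 8, it vanishes except with probability $e^{Cj}\varepsilon_j$.

Resample the noise outside $[-r,r]$. The value of $\xi^j$ is unchanged if on each side of the origin a seed holds in both copies. Lemma 1(b) gives $\|\xi^j-\mathbb E[\xi^j\mid\mathcal F_r]\|_2\le C\exp(-re^{-Cj})$, and the same bound holds for $\eta_0(T_j)$. Taking the geometric mean of the two estimates for $\xi^j$ yields $\|\xi^j\|_*\le e^{Cj}\varepsilon_j^{1/4}$.

Fix a large $k_0$. The variables $\zeta^k=\eta_0(T_{k_0})+\sum_{k_0\le j<k}\xi^j$ converge in $\|\cdot\|_*$ to a limit $\zeta$. The terms in $g$ telescope, so partial sums of $\zeta^k$ and of $\eta(T_k)$ differ by $O(k)$. This proves the convergence and (8), with $\kappa=\kappa(\zeta)$. Writing $\kappa_k=\kappa(\eta_0(T_k))$, it also gives

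$$|\kappa-\kappa_k|\le e^{Ck}\varepsilon_k^{1/4}. \tag{9}$$

It remains to prove that $\kappa>0$. Let $\Lambda$ consist of four adjacent blocks of radius $\ell=C'k$, where $C'$ is a large constant. Put $Y=\sum_x\mathbb E[\eta_x(T_k)\mid\text{noise in }\Lambda]$. The sum converges in $L^2$ by the locality bound above. Projections onto the noise in disjoint translates of $\Lambda$ are orthogonal, so $\kappa_k^2\ge\operatorname{Var}(Y)/|\Lambda|$.

Compare the event that the blocks are seeds with strategies $(0,0,0,0)$ and the event that they are seeds with strategies $(0,1,2,0)$. Both have probability at least $e^{-C\ell}$. Couple the two conditional processes using the same remaining noise.

Except with probability $8e^{-c\ell}$, all four seeds hold until $T_k$ in both copies. The copies then agree outside the outer centers. Between consecutive centers only their two strategies occur. So the sum of $\eta$ between the outer centers is $0$ in the first copy and $-3$ in the second.

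On the exceptional event, Lemma 1(b) confines the disagreement to an interval whose length has $L^2$ norm at most $C\ell+e^{Ck}$. For large $C'$, the two conditional means of $Y$ therefore differ by at least $1$. Hence $\kappa_k\ge e^{-Ck}$, and (9) gives $\kappa>0$. ∎

### B. Proof of the Theorem

Let $n=\log^*t$ and $D=\lceil n^{9/10}\rceil$. Choose the least $k$ with $T_{k-H}\ge n^4$. Then $k=O(\log^*n)$ and $\varepsilon_k\le e^{-n^2}$. Put $u_0=T_k$ and $u_{j+1}=\lceil e^{u_j^2}\rceil$. By (4), at least $n-k-C$ of these times precede $t$.

Except with probability $O(n^{-4/5})$, the following hold on $[-10n,10n]$.

1. The motion is orderly during $[T_k,t]$, by Proposition 8.
2. For $j\le n$ with $u_{j+1}\le t$, every wall unobstructed at $u_j$ converts the site ahead by $u_{j+1}$.
3. At time $T_k$, $|h_x-h_y|\le(|x-y|+D)/3$ for all $x,y$.

For the third item, apply (8) and Chebyshev's inequality to $O(n/D)$ blocks of length $D$. Each has oscillation at most $D/20$ except with probability $O(1/D)$.

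On this event we claim that, for $|y|\le3n$,

$$h_x(t)\ge h_y(T_k)\qquad\text{whenever }|x-y|\le n-2D. \tag{10}$$

Take $y=0$ and $h_0(T_k)=0$, and consider the moving staircase

$$f_j(x)=-\big\lceil(x-j+D)_+/3\big\rceil .$$

We show by induction that $h_x(u_j)\ge f_j(x)$ for $0\le x\le4n-2j$. Item 3 gives the case $j=0$, and $x=0$ is immediate because heights never fall.

For the induction step, the only case to check is $f_{j+1}(x)>f_j(x)=h_x(u_j)$. Then $f_j(x-1)=f_j(x)+1$ and $f_j(x+1)=f_j(x+2)=f_j(x)$. So at time $u_j$, site $x-1$ is higher than $x$, and sites $x+1$ and $x+2$ are not lower. The wall at edge $x-1$ is unobstructed, and item 2 raises $h_x$. This proves (10).

*Part (a).* Consider a $+$ wall at edge $0$ at time $T_k$, and let $d>0$ be the first site with $h_d=h_0$. This wall and the wall at edge $d-1$ bound an interval of lower sites. That interval shrinks only from its ends, and the two walls annihilate when it vanishes.

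By the upper speed estimate, the wall survives until $t$ if $d>2n+4D$. By (10), it does not survive if $d\le2n-4D$. Define, at time $T_k$,

$$q(d)=\Pr[h_y<h_0\text{ for }1\le y\le d].$$

By translation invariance, the density of $+$ walls at time $t$ equals the density of their surviving ancestors, up to $O(n^{-4/5})$. Including the $-$ walls gives

$$2q(2n+4D)-O(n^{-4/5})\le\rho(t)\le2q(2n-4D)+O(n^{-4/5}).$$

We now count records as in [6]. Heights change by at most one across an edge. So the number of sites in $[0,N)$ that are higher than all later sites in $[0,N]$ equals $\max_{0\le y\le N}h_y-h_N$. By Lemma 9, for $N=\lfloor an\rfloor$ with $a>0$ fixed,

$$\sum_{d=1}^Nq(d)=\mathbb E\Big[\max_{0\le y\le N}h_y-h_N\Big]\sim\kappa\sqrt{\frac{2an}{\pi}} .$$

Since $q$ is nonincreasing, differencing in $a$ shows that $q(d)\sim\kappa/\sqrt{2\pi d}$ whenever $d/n\to2$. This proves (a).

*Parts (b) and (c).* A wall keeps the heights on its two sides as it moves. The upper speed estimate and (10) give

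$$\max_{|y|\le n-2D}h_y(T_k)\le h_0(t)\le\max_{|y|\le n+D}h_y(T_k).$$

The number of changes at site $0$ between $T_k$ and $t$ is $h_0(t)-h_0(T_k)$. By Lemma 9, this number divided by $\sqrt n$ converges to $\kappa$ times the maximum of a two-sided Brownian motion on $[-1,1]$. That maximum has the law of $\max(|Z_1|,|Z_2|)$.

By Proposition 8 and the Borel–Cantelli lemma, the motion near the origin is almost surely orderly from some time on. Thus $S(T_k)$ is at most $Ck$ plus a fixed finite random variable, which is negligible. This proves (b).

Eventual orderliness also shows that all but finitely many changes are from $j$ to $j+1$. Finally, $S(t)$ is nondecreasing and tends to infinity in probability, so it does so almost surely. This proves (c). ∎

## V. Conclusion

For the standard rock-paper-scissors matrix on the infinite line, wealth does not freeze the communities. Their boundaries obey the annihilation law of the cyclic cellular automaton, with time replaced by $\log^*t$. The temperature enters the leading asymptotics only through $\kappa$, which measures the height fluctuations left by the early rounds.

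This is consistent with the plateau observed in [1]. Since $\log^*t\le5$ for $t\le2^{65536}$, a round-by-round simulation cannot reach the asymptotic regime, and the community size it measures is a feature of the transient.

Our proof does not give a formula for $\kappa$, and it treats only the infinite line with $\epsilon=2\delta$. When $\epsilon>2\delta$, a waiting boundary reduces its own margin at a linear rate. This suggests geometrically growing waiting times and communities of size $\sqrt{\log t}$, but we have not proved it. It would also be interesting to know whether towers of waiting times arise on two-dimensional lattices.
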